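# Capacity of Continuous-Time Wiener Phase Noise Channels with an Integrate-and-Dump Receiver to Within a Constant Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous-time Wiener phase noise channel is considered with an integrate-and-dump receiver and with no restriction on the input waveform except its average power. The capacity per sample is determined to within a universal additive constant for every signal-to-noise ratio (SNR), linewidth, and sampling interval, with or without feedback of the samples. For a fixed linewidth and sampling interval the pre-log is 5/12. It is achieved by pulses whose width shrinks as $\mathsf{SNR}^{-1/3}$, placed in pairs around every second dump instant. Under a peak power constraint the corresponding pre-log is 5/16.

## I. Introduction

A receiver that integrates a waveform with a drifting phase turns part of the phase noise into amplitude fading. At high SNR this fading, rather than the additive noise, limits the accuracy of a sample.

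The usual remedy is to sample faster. For rectangular pulses and Wiener phase noise, Ghozlan and Kramer [1] and Barletta and Kramer [2] obtained the amplitude pre-log 1/2 with $\mathsf{SNR}^{1/3}$ samples per symbol, and [2] reached a total of 3/4 with $\mathsf{SNR}^{1/2}$ samples per symbol. For one sample per symbol, [1] and [3] argue from [4] that the capacity grows only as $\ln\ln\mathsf{SNR}$. The converse results of [3], [5], [6] concern a simplified model without the fading.

The model of [2] starts from an arbitrary finite-energy input and limits the time resolution of the *receiver*. The input is then expanded in the receiver's rectangular basis. This step is harmless without phase noise, but here it restricts the transmitter, because the fading depends on the shape of the waveform inside each window. We therefore ask: *what is the capacity when the receiver is kept and the transmitter is free?* A footnote in [1] observes that very narrow pulses remove the fading from a matched filter. The integrate-and-dump receiver, however, collects the noise of the whole window no matter how narrow the pulse is. To our knowledge the question has not been studied.

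Let $\Delta$ be the sampling interval and $\gamma^2$ the phase variance accumulated per second, and put $s=\gamma^2\Delta$, $\bar s=\min\{s,1\}$, and $S=\mathsf{SNR}/\gamma^2$. We show that, under an average power constraint, the capacity in nats per sample is within a universal constant of

$$
\Gamma=\left[\min\left\{\ln(Ss),\ \ \tfrac12\ln S,\ \ \tfrac5{12}\ln S+\tfrac14\ln\tfrac1{\bar s}\right\}\right]^+ . \tag{1}
$$

The main tool is a bound on the density of filtered phase noise that holds uniformly over all waveforms. We also find the pre-logs for transmitters with limited peak power or limited time resolution.

*Notation:* $\mathsf E$, $\mathsf h$, and $I$ stand for expectation, differential entropy, and mutual information. Angles lie in $[-\pi,\pi)$, and $\oplus,\ominus$ are addition and subtraction modulo $2\pi$. We write $\|\cdot\|$ for the $\mathcal L^2$ norm, $[x]^+=\max\{x,0\}$, and $f\asymp g$ if $f/g$ stays between two positive constants. The letter $c$ denotes a positive universal constant whose value may change at each occurrence.

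## II. System Model

### A. Channel and Receiver

The received waveform is

$$
Y(t)=X(t)e^{j\Theta(t)}+W(t),\qquad 0\le t\le T=M\Delta, \tag{2}
$$

where $\Theta(t)=\Theta(0)+\gamma B(t)$ with $\gamma>0$. Here $B$ is a standard Wiener process, $\Theta(0)$ is uniform, and $W$ is circularly symmetric white Gaussian noise of unit spectral density. These three are independent. The receiver observes only

$$
Y_n=\frac1{\sqrt\Delta}\int_{(n-1)\Delta}^{n\Delta}Y(t)\,dt,\qquad n=1,\dots,M. \tag{3}
$$

The transmitter knows the dump instants $n\Delta$. It may use any input with $\mathsf E\int_0^T|X(t)|^2dt\le T\cdot\mathsf{SNR}$.

### B. Normalized Model and Capacity

We rescale each window by setting $X_n(t)=X((n-1)\Delta+t/\gamma^2)/(\gamma^2\sqrt\Delta)$ for $0\le t\le s$. Then

$$
\begin{gathered}
Y_n=e^{j\Theta_n}V_n,\qquad V_n=\int_0^sX_n(t)e^{jB_n(t)}dt+W_n,\\
\Theta_{n+1}=\Theta_n\oplus N_n,\qquad N_n=B_n(s).
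\end{gathered} \tag{4}
$$

The $B_n$ are standard Wiener processes, the $W_n$ are circularly symmetric Gaussian with unit variance, $\Theta_1$ is uniform, and all are independent. The power constraint becomes

$$
\frac1M\sum_{n=1}^M\mathsf E\|X_n\|^2\le S. \tag{5}
$$

Capacity is defined through mutual information, as in [2], but is counted per sample:

$$
\mathsf C=\liminf_{M\to\infty}\frac1M\sup I(X_1^M;Y_1^M),\qquad 
\mathsf C_{\rm fb}=\limsup_{M\to\infty}\frac1M\sup I(U;Y_1^M).
$$

In $\mathsf C$ the input is independent of the noises. In $\mathsf C_{\rm fb}$ the message $U$ is any random element independent of the noises, and $X_n$ is a function of $H_n=(U,Y_1^{n-1})$. Both suprema are subject to (5), and $\mathsf C\le\mathsf C_{\rm fb}$.

For a deterministic $x$ we have

$$
\mathsf E\left|\int_0^s xe^{jB}dt\right|^2=\iint x(t)x(t')^\star e^{-|t-t'|/2}dt\,dt'\le\min\{s,4\}\|x\|^2 .
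$$

With $P=S\bar s$ it follows that

$$
\frac1M\sum_{n=1}^M\mathsf E|Y_n|^2\le1+4P. \tag{6}
$$

The Gaussian maximum entropy bound and $\mathsf h(Y_n|H_n)\ge\mathsf h(W_n)$ then give

$$
\mathsf C_{\rm fb}\le\ln(1+4P). \tag{7}
$$

If $P<1$, then $\Gamma=0$ and $\mathsf C_{\rm fb}\le\ln5$. From now on we assume $P\ge1$, so that $S\ge1$ and all three entries in (1) are non-negative.

## III. Lower Bound on Capacity

Fix a pulse width $0<\tau\le s$ and a level $A>0$. Let the symbols $D_n$ be independent, with $|D_n|$ uniform on $[A,2A]$ and an independent uniform phase. We send

$$
X_n(t)=\frac{D_n}{\tau}\cdot\begin{cases}1(s-\tau\le t\le s), & n\text{ odd}\\ 1(0\le t\le\tau), & n\text{ even.}\end{cases} \tag{8}
$$

Pulses $2k-1$ and $2k$ thus touch the same dump instant from opposite sides. Let $\Omega_n$ be the value of $\Theta(\cdot)$ at the instant to which pulse $n$ is attached. Then

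$$
Y_n=D_ne^{j\Omega_n}F_n+e^{j\Theta_n}W_n,\qquad F_n\overset{\mathcal D}{=}\frac1\tau\int_0^\tau e^{jB(t)}dt, \tag{9}
$$

where time is reversed for odd $n$. We split the information rate as in [2]:

$$
\frac1MI(D_1^M;Y_1^M)=\underbrace{\frac1MI(|D|_1^M;Y_1^M)}_{I_{\|}}+\underbrace{\frac1MI(\angle D_1^M;Y_1^M\mid|D|_1^M)}_{I_\angle}.
$$

Both terms are bounded using the fact that a real random variable with mean absolute value $m$ has entropy at most $\ln(2em)$.

### A. Amplitude Modulation

We have $0\le1-|F_n|\le1-\Re F_n$ and

$$
\mathsf E[1-\Re F_n]=\frac1\tau\int_0^\tau(1-e^{-t/2})\,dt\le\frac\tau4 .
$$

Hence $\mathsf E\big||Y_n|-|D_n|\big|\le A\tau/2+1$, and

$$
I_{\|}\ge\ln A-\frac1M\sum_{n=1}^M\mathsf h(|D_n|-|Y_n|)\ge-\ln\left(\tau+\frac1A\right)-c. \tag{10}
$$

### B. Phase Modulation

Every complex $w\neq0$ satisfies $|\angle w|\le\pi|w-1|$. Indeed, $|w-1|$ is at least $|\sin\angle w|$ if $|\angle w|\le\pi/2$, and at least 1 otherwise. Since $\mathsf E|F_n-1|\le\sqrt\tau$, we get

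$$
\mathsf E|\angle Y_n\ominus\angle D_n\ominus\Omega_n|\le\pi\left(\sqrt\tau+1/A\right). \tag{11}
$$

The corresponding step in [2] relies on $\mathsf E|F_n|^{-2}$, which is in fact infinite (Appendix D). Inequality (11) avoids this moment and can also replace that step without changing the pre-logs of [2].

Let $\varepsilon_n=(\angle Y_n\ominus\angle D_n)\ominus(\angle Y_{n-1}\ominus\angle D_{n-1})$. The difference $\Omega_n-\Omega_{n-1}$ is zero for even $n$ and has variance $2s$ for odd $n$. Therefore $\mathsf E|\varepsilon_n|$ is at most $c(\sqrt\tau+1/A)$ for even $n$ and at most $c(\sqrt s+1/A)$ for odd $n$. We obtain

$$
\begin{aligned}
\liminf_{M\to\infty}I_\angle&\overset{(a)}\ge\liminf_{M\to\infty}\frac1M\sum_{n=2}^M\big(\ln2\pi-\mathsf h(\varepsilon_n)\big)\\
&\overset{(b)}\ge-\frac12\ln\left(\sqrt\tau+\frac1A\right)-\frac12\ln\left(\sqrt{\bar s}+\frac1A\right)-c,
\end{aligned} \tag{12}
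$$

where step (a) uses the chain rule and $\mathsf h(\angle D_n|\angle D_{n-1},Y_{n-1}^n)\le\mathsf h(\varepsilon_n)$. Step (b) uses the moment bounds, together with $\mathsf h(\varepsilon_n)\le\ln2\pi$ for odd $n$ when $s>1$.

### C. Choice of the Pulse Width

Whenever the input (8) is admissible, (10) and (12) give

$$
\mathsf C\ge-\ln\left(\tau+\frac1A\right)-\frac12\ln\left(\sqrt\tau+\frac1A\right)-\frac12\ln\left(\sqrt{\bar s}+\frac1A\right)-c. \tag{13}
$$

Choose $\tau=\min\{s,S^{-1/3}\}$ and $A=\sqrt{S\tau}/2$, so that $\|X_n\|^2\le S$.

If $Ss^3\ge1$, then $1/A=2\tau\le2\sqrt\tau\le2\sqrt{\bar s}$, and (13) yields the third entry of (1) up to a constant. If $Ss^3<1$, then $\tau=s\le1/A$, and (13) is at least $\ln A+\min\{\ln A,-\frac12\ln s\}-c$. Up to a constant, this is the minimum of the first two entries. In both cases

$$
\mathsf C\ge\Gamma-c. \tag{14}
$$

## IV. Upper Bound on Capacity

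Write $R_n=|Y_n|=|V_n|$ and $\Psi_n=\angle V_n$. In polar coordinates,

$$
I(U;Y_1^M)\le\sum_{n=1}^M\big(\ln2\pi+\mathsf h(R_n)\big)-\sum_{n=1}^M\mathsf h(R_n,\angle Y_n\mid H_n). \tag{15}
$$

### A. Memory of the Phase

By moving a pulse inside its window, the transmitter decides whether the increment $N_n$ disturbs the present sample or the next one. We show that it cannot avoid both.

Given $H_n$, the pair $(V_n,N_n)$ is independent of $\Theta_n$. We have $\angle Y_n=\Theta_n\oplus\Psi_n$. Conditioning once on $\Theta_n$ and once on $\Psi_n$, and averaging the two bounds, gives

$$
\mathsf h(\angle Y_n|R_n,H_n)\ge\tfrac12\mathsf h(\Psi_n|R_n,H_n)+\tfrac12\mathsf h(\Theta_n|H_n). \tag{16}
$$

Let $\tilde N_n$ be $N_n$ modulo $2\pi$. Revealing the previous phase, as in [3], [7], gives

$$
\mathsf h(\Theta_{n+1}|H_{n+1})\ge\mathsf h(\Theta_{n+1}|H_n,V_n,\Theta_n)=\mathsf h(\tilde N_n|V_n,H_n). \tag{17}
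$$

It follows that

$$
\begin{aligned}
\sum_{n=1}^M\mathsf h(R_n,\angle Y_n|H_n)
&\overset{(a)}\ge\sum_{n=1}^M\Big(\mathsf h(R_n|H_n)+\tfrac12\mathsf h(\Psi_n|R_n,H_n)+\tfrac12\mathsf h(\tilde N_n|V_n,H_n)\Big)\\
&=\frac12\sum_{n=1}^M\Big(\mathsf h(R_n|H_n)+\mathsf h(R_n,\Psi_n,\tilde N_n|H_n)\Big)\\
&\overset{(b)}\ge\frac12\sum_{n=1}^M\Big(\mathsf h(R_n|H_n)+\mathsf h(R_n,\Psi_n|N_n,H_n)\Big)+\frac M4\ln\bar s .
\end{aligned} \tag{18}
$$

Step (a) uses (16), (17), and $\mathsf h(\Theta_1|H_1)=\ln2\pi\ge\mathsf h(\tilde N_M|V_M,H_M)$. Step (b) holds because $\tilde N_n$ is independent of $H_n$ and has density at most $(2\pi)^{-1}+(2\pi s)^{-1/2}\le\bar s^{-1/2}$.

### B. Auxiliary Output Distribution

Given $H_n$, the waveform $X_n$ is deterministic. It therefore suffices to study one window with a fixed input $x$. Put

$$
Z(t)=\int_0^tx(t')e^{jB(t')}dt',\qquad V=Z(s)+W,\qquad R=|V|,\qquad N=B(s).
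$$

With the noise density $g(w)=\pi^{-1}e^{-|w|^2}$, the relevant densities are

$$
p_{V|N}(v)=\mathsf E[g(v-Z(s))\mid N],\qquad p_R(r)=\oint_{|v|=r}\mathsf E[g(v-Z(s))]\,|dv|.
$$

Suppose there are a function $0<\delta(r)\le1$, not depending on $x$, and a factor $\kappa=\kappa(x,N)\ge1$ with mean $\bar\kappa(x)$ over $N$, such that for $|v|=r$

$$
p_{V|N}(v)\le\frac{c\,\kappa^2}{(1+r\sqrt{\delta(r)})(1+r\delta(r))},\qquad p_R(r)\le\frac{c\,\bar\kappa}{1+r\delta(r)}, \tag{19}
$$

and such that every admissible input satisfies

$$
\frac1M\sum_{n=1}^M\mathsf E\,\bar\kappa(X_n)\le c. \tag{20}
$$

Let $m(r)=\delta(r)^{1/4}(1+r\delta(r))$. The density of $(R,\angle V)$ given $N$ is $r\,p_{V|N}$. By (19), (20), and Jensen's inequality, the last line of (18) is thus at least

$$
\sum_{n=1}^M\mathsf E\ln m(R_n)+\frac M4\ln\bar s-cM .
$$

For the output entropy we use duality [4] with the density $q(r)=e^{-r^2/P}/(J\,m(r))$, where $J$ normalizes:

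$$
\mathsf h(R_n)\le-\mathsf E\ln q(R_n)=\ln J+\mathsf E[R_n^2]/P+\mathsf E\ln m(R_n).
$$

For the functions $\delta$ used below, $\mathsf E\ln m(R_n)$ is finite, since $R_n$ has a bounded density and a finite second moment. These terms cancel in (15), and (6) gives

$$
\mathsf C_{\rm fb}\le\ln J+\frac14\ln\frac1{\bar s}+c,\qquad J=\int_0^\infty\frac{e^{-r^2/P}\,dr}{\delta(r)^{1/4}(1+r\delta(r))}. \tag{21}
$$

### C. Output Densities

It remains to establish (19). The next lemma says that an input which needs time $\delta$ to build up an output of size $a$ spreads that output by order $a\sqrt\delta$ in one direction and $a\delta$ in the other. Extend $x$ by zero outside $[0,s]$, and let $Z_{\max}=\max_{t\le s}|Z(t)|$.

**Lemma 1.** *Let $x\in\mathcal L^2[0,s]$, $a>0$, and $0<\delta\le1$ satisfy*

$$
\int_t^{t+\delta}|x(t')|\,dt'\le\frac a{20}\qquad\text{for all }t. \tag{22}
$$

*Then for every $v\in\mathbb C$ and $r>0$,*

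$$
\mathsf E\big[g(v-Z(s))\,1(Z_{\max}>6a)\mid N\big]\le\frac c{(1+a\sqrt\delta)(1+a\delta)}\quad\text{a.s.}, \tag{23}
$$

$$
\oint_{|v|=r}\mathsf E\big[g(v-Z(s))\,1(Z_{\max}>6a)\big]\,|dv|\le\frac c{1+a\delta}. \tag{24}
$$

The proof is in Appendices A and B.

Take $|v|=r$ and $a=r/12$. On the excluded event $Z_{\max}\le r/2$ we have $g(v-Z(s))\le e^{-r^2/4}\le c(1+r)^{-2}$. Hence, if (22) holds with $a=r/12$, then

$$
p_{V|N}(v)\le\frac c{(1+r\sqrt\delta)(1+r\delta)},\qquad p_R(r)\le\frac c{1+r\delta}. \tag{25}
$$

Now set $\delta(r)=\min\{1,r^2/S\}$ and $\kappa=1+\|x\|^2/S$. By the Cauchy–Schwarz inequality, (22) holds with $a=r/12$ and $\delta=\delta(r)/(240^2\kappa)$. So (25) implies (19), while (5) implies (20). Since $1\le P\le S$,

$$
J\le S^{1/4}\int_0^\infty\frac{e^{-r^2/P}\,dr}{\sqrt r\,(1+r^3/S)}+\int_{\sqrt S}^\infty\frac{e^{-r^2/S}}r\,dr\le c\,S^{1/4}\min\{S^{1/6},P^{1/4}\}. \tag{26}
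$$

The two entries of the minimum come from dropping either the exponential or the term $r^3/S$ in the first integral. Inserting them in (21) gives the third and second entries of (1), and (7) gives the first. Thus

$$
\mathsf C_{\rm fb}\le\Gamma+c. \tag{27}
$$

## V. Discussion

Together with the case $P<1$, the bounds (14) and (27) prove the main result.

**Theorem 1.** *There is a universal constant $c$ such that, for all $\mathsf{SNR},\gamma,\Delta>0$, the channel (2)–(3) with an average power constraint satisfies*

$$
\Gamma-c\le\mathsf C\le\mathsf C_{\rm fb}\le\Gamma+c .
$$

*In particular, for fixed $\gamma$ and $\Delta\asymp\mathsf{SNR}^{-\alpha}$,*

$$
\lim_{\mathsf{SNR}\to\infty}\frac{\mathsf C}{\ln\mathsf{SNR}}=\begin{cases}5/12+\alpha/4, & 0\le\alpha\le1/3\\ 1/2, & 1/3\le\alpha\le1/2\\ 1-\alpha, & 1/2\le\alpha\le1.\end{cases} \tag{28}
$$

The constant produced by the proof is large, and we have not optimized it.

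For fixed $\Delta$, the value 5/12 arises as follows. Every sample carries pre-log 1/3 in its amplitude. Every *pair* of samples carries a further 1/6 in its phase difference. No other waveform has a larger pre-log, even with feedback.

Theorem 1 also measures the error of the simplified model. For $s\le1$ and $Ss\ge1$, the discrete-time channel without fading, with one symbol per sample, has capacity $\min\{\ln(Ss),\frac12\ln S\}$ to within a constant [5]. By (1), the capacity of the waveform channel is smaller by

$$
\frac1{12}\left[\ln\left(\gamma^4\Delta^3\,\mathsf{SNR}\right)\right]^+ ,
$$

again to within a constant. The cube-root sampling rate, which appears in [1], [2] as a sufficient condition for rectangular pulses, is thus the threshold below which no waveform can undo the fading.

The pulses (8) need a large peak power and a fine time resolution. Appendix C determines the cost of limiting either one.

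**Theorem 2.** *Fix $\gamma$ and let $\Delta\asymp\mathsf{SNR}^{-\alpha}$ with $0\le\alpha\le1/3$. With or without feedback:*

1. *If $|X(t)|^2\le\mathsf{SNR}$ for all $t$, the pre-log per sample is $(5+9\alpha)/16$.*
2. *If the average power is constrained and $X(\cdot)$ is constant on each of $K$ equal cells of every window, where $\Delta/K\asymp\mathsf{SNR}^{-\beta}$ and $\alpha\le\beta\le1/3$, the pre-log per sample is $(5\beta+\alpha)/4$.*

In this range, the time resolution of the transmitter enters the pre-log per sample with five times the weight of that of the receiver. The case $\alpha=\beta=0$ recovers the zero pre-log of rectangular pulses, and $\beta=1/3$ already attains (28).

The rates in [2] are counted per symbol interval. In those units, two samples per interval give the pre-log 5/6, which exceeds the 3/4 obtained there with $\sqrt{\mathsf{SNR}}$ samples. The price is that the transmitter sends two pulses per interval, with a bandwidth that grows as $\mathsf{SNR}^{1/3}$.

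## VI. Conclusions

The capacity of the Wiener phase noise channel with an integrate-and-dump receiver has been found to within a constant per sample, over all inputs of a given average power. Logarithmic growth with the SNR does not require the sampling rate to grow: at any fixed rate and linewidth the pre-log per sample is 5/12. Feedback of the samples adds at most a constant.

## Appendix A: An Upper Bound to the Density of a Sum of Five Arcs

Five steps of Pearson's planar random walk have a bounded density; see [8]. We need a version for short, perturbed arcs.

**Lemma 2.** *Let $a>0$ and $0<\eta\le1/10$. For $i=1,\dots,5$, let $\zeta_i(\psi)=b_ie^{j\psi}+e_i(\psi)$, where $|b_i|=a$ and $e_i$ is twice continuously differentiable with $|e_i'|,|e_i''|\le a/10$. Let $\psi_1,\dots,\psi_5,W$ be independent, with each $\psi_i$ uniform on an interval of length $\eta$ and $W$ of density $g$. Then, for any $z_0\in\mathbb C$, the density $p$ of $z_0+\sum_i\zeta_i(\psi_i)+W$ satisfies*

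$$
\sup p\le\frac c{(1+a\eta)(1+a\eta^2)},\qquad\oint_{\mathcal K}p\,|dv|\le\frac c{1+a\eta^2}\quad\text{for every circle }\mathcal K .
$$

*Proof.* Fix $i$ and $\xi\in\mathbb C\setminus\{0\}$. Put $f(\psi)=\Re\{\xi^\star\zeta_i(\psi)\}$, $\chi_i(\xi)=\mathsf Ee^{jf(\psi_i)}$, and $\lambda=a|\xi|$. For some $\theta$,

$$
|f'(\psi)+\lambda\sin(\psi+\theta)|\le\lambda/10,\qquad|f''(\psi)+\lambda\cos(\psi+\theta)|\le\lambda/10 .
$$

Let $\psi_0$ be the midpoint of the interval, and set $u=\eta|f'(\psi_0)|$ and $w=\lambda\eta^2$.

If $u\ge2w$, then $|f''|\le2\lambda$ implies $|f'|\ge u/(2\eta)$ on the interval. Integration by parts gives $|\chi_i|\le4/u+8w/u^2\le8/u$.

If $u<2w$, then $|f'(\psi_0)|<\lambda/5$. Hence $|\sin(\psi_0+\theta)|\le0.3$, and $|f''|\ge\lambda/2$ on the interval. Van der Corput's lemma [9, Ch. VIII, Prop. 2] states that $|\int e^{jf}|\le c\mu^{-1/2}$ over any interval on which $|f''|\ge\mu$. So $|\chi_i|\le cw^{-1/2}$.

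Since also $|\chi_i|\le1$, both cases give

$$
|\chi_i(\xi)|^5\le c(1+u+w)^{-5/2}\le c(1+u)^{-5/4}(1+w)^{-5/4}.
$$

Let $\xi_1,\xi_2$ be the coordinates of $\xi$ along and across $\zeta_i'(\psi_0)$. Then $u\ge0.9\,a\eta|\xi_1|$ and $w\ge a\eta^2|\xi_2|$. Integrating over each coordinate separately yields

$$
\int|\chi_i|^5d\xi\le\frac c{a^2\eta^3},\qquad\int|\chi_i|^5e^{-|\xi|^2/4}d\xi\le\frac c{(1+a\eta)(1+a\eta^2)}. \tag{29}
$$

By Hölder's inequality, the same bounds hold with $\prod_i|\chi_i|$ in place of $|\chi_i|^5$. The characteristic function of $W$ is $e^{-|\xi|^2/4}$, so Fourier inversion proves the bound on $\sup p$.

By the first bound in (29), $\sum_i\zeta_i(\psi_i)$ has a continuous density that is at most $c/(a^2\eta^3)$. This density vanishes outside a disc of radius $3a\eta$. The part of a circle inside a disc is no longer than the perimeter of the disc, so the density integrates to at most $c/(a\eta^2)$ over any circle. Writing $g$ as a mixture of indicators of discs shows in the same way that $g$ integrates to at most $\sqrt\pi$ over any circle. Both properties are preserved under averaging of translates, so $p$ has both. ∎

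## Appendix B: Proof of Lemma 1

We view the path $Z(\cdot)$ as a flexible planar chain and cut out five links that can be rotated independently. Let $B$ be defined on $[0,\infty)$. Put $t_0=0$ and, for $i=1,\dots,5$, define the finite stopping times

$$
\rho_i=\inf\{t\ge t_{i-1}+\delta:\ t\ge s\ \text{ or }\ |Z(t)-Z(t_{i-1}+\delta)|\ge a\},\qquad t_i=\rho_i+\delta .
$$

Call $[t_{i-1}+\delta,\rho_i]$ the $i$-th *link*, and call $[t_{i-1},t_{i-1}+\delta]$ and $[\rho_i,t_i]$ its *hinges*. By (22), $|Z(t)-Z(t_{i-1})|\le1.1a$ on $[t_{i-1},t_i]$. Thus $t_5>s$ implies $Z_{\max}\le5.5a$. It therefore suffices to prove (23) and (24) with $\{Z_{\max}>6a\}$ replaced by the larger event $\mathcal A=\{t_5\le s\}$.

Cut $B$ at the endpoints of the hinges, and shift each piece in time and value so that it starts at the origin. Split each hinge piece into its total increment and a Brownian bridge. Denote the two increments next to link $i$ by $\varphi_i$ and $\varphi_i'$. Let $\mathcal G_0$ be generated by the ten bridges, the five link pieces with their durations, and the piece after $t_5$.

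The ten increments are independent $\mathcal N(0,\delta)$ variables, and they are independent of $\mathcal G_0$. To see this, apply the strong Markov property to the pieces in order. Given the past, a hinge consists of a $\mathcal N(0,\delta)$ increment and an independent bridge. A link starting at time $t'$ is a new Wiener process, stopped by a rule that involves only the time and

$$
|Z(t)-Z(t')|=\left|\int_{t'}^tx(y)e^{j(B(y)-B(t'))}dy\right| .
$$

Its conditional law therefore depends on the past only through $t'$, which is a function of the durations of the earlier links. The final piece is an independent Wiener process. None of these conditional laws involves an earlier hinge increment, so the joint law factorizes as claimed.

Let $\mathcal G$ be generated by $\mathcal G_0$ and the five sums $\varphi_i+\varphi_i'$. The variables $\psi_i=(\varphi_i-\varphi_i')/2$ are independent $\mathcal N(0,\delta/2)$ and independent of $\mathcal G$. Let $\Lambda_i$ be the continuous function that equals 1 on link $i$, vanishes outside $[t_{i-1},t_i]$, and is linear on the two hinges. Then

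$$
B=B^\circ+\sum_{i=1}^5\psi_i\Lambda_i,
$$

where $B^\circ$, the $\Lambda_i$, and $\mathcal A$ are $\mathcal G$-measurable. On $\mathcal A$ we have $N=B^\circ(s)$ and

$$
Z(s)=z_0+\sum_{i=1}^5\zeta_i(\psi_i),\qquad\zeta_i(\psi)=\int_{t_{i-1}}^{t_i}x\,e^{jB^\circ}e^{j\psi\Lambda_i}dt,
$$

with $z_0$ measurable with respect to $\mathcal G$. The link contributes $b_ie^{j\psi}$ to $\zeta_i$, and $|b_i|=a$ because $\rho_i<s$. The hinges contribute a function $e_i(\psi)$ with $|e_i'|,|e_i''|\le a/10$, by (22) and $0\le\Lambda_i\le1$.

Set $\eta=\sqrt\delta/10$. On each interval $[k\eta,(k+1)\eta)$, bound the density of $\psi_i$ by its supremum there. This dominates the law of $\psi_i$ by a positive combination of uniform laws, with total weight at most $1+2\eta/\sqrt{\pi\delta}\le2$. On $\mathcal A$, the function $v\mapsto\mathsf E[g(v-Z(s))|\mathcal G]$ therefore obeys both bounds of Lemma 2, with an extra factor $2^5$.

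Taking expectations in the second bound gives (24). For every bounded measurable $\phi\ge0$, the variable $1(\mathcal A)\phi(N)$ is $\mathcal G$-measurable. Multiplying the first bound by it and taking expectations gives (23). ∎

## Appendix C: Proof of Theorem 2

Here $S\asymp\mathsf{SNR}$ and $s\asymp\bar s\asymp\mathsf{SNR}^{-\alpha}$, and we take the SNR large enough that $P\ge e$. We will use $\int_0^\infty(1+r)^{-1}e^{-r^2/P}dr\le c\ln P$.

*1) Peak power.* The constraint reads $|X_n(t)|^2\le Q$, where $Q=S/s\asymp\mathsf{SNR}^{1+\alpha}$. In (13) choose $\tau=\min\{s,Q^{-1/4}\}$ and $A=\tau\sqrt Q/2$. Since $\alpha\le1/3$, we have $\tau\asymp1/A\asymp Q^{-1/4}$. The pre-log is thus at least

$$
\frac5{16}(1+\alpha)+\frac\alpha4=\frac{5+9\alpha}{16}.
$$

For the converse, let $\delta(r)=\min\{1,r/\sqrt Q\}$. Condition (22) holds with $a=r/12$ and $\delta=\delta(r)/240$, so (25) gives (19) with $\kappa=1$. Moreover,

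$$
J\le Q^{1/8}\int_0^\infty\frac{dr}{r^{1/4}(1+r^2/\sqrt Q)}+c\ln P\le c\,Q^{5/16}+c\ln P,
$$

and (21) matches the lower bound.

*2) Time resolution.* The normalized cell length is $d=s/K\asymp\mathsf{SNR}^{-\beta}$. In (13) choose $\tau=d$ and $A=\sqrt{Sd}/2$. Since $\beta\le1/3$, we have $1/A=O(d)$, and the pre-log is at least $(5\beta+\alpha)/4$.

For the converse we must allow large cell values that cancel each other. Put

$$
d'=\min\{d,1/(2\ln S)\},\qquad b=\max|x|,\qquad a_0=bd'/24 .
$$

We may assume $b>0$, since (25) applies directly to $x=0$. Take the first $d'$ time units of the first cell on which $|x|=b$. Let $\mathcal B$ be the event that, on this interval, $B$ moves at least 1 away from its initial value. Then $\Pr(\mathcal B)\le2e^{-1/(2d')}\le2/S$. Outside $\mathcal B$, the path $Z(\cdot)$ moves by at least $bd'\cos1>bd'/2$ over the interval, so $Z_{\max}>6a_0$.

Condition (22) holds with $a=\max\{r/12,a_0\}$ and $\delta=d'/480$. If $r\ge12a_0$, then (25) applies. If $r<12a_0$, the event excluded in Lemma 1 lies in $\mathcal B$. It adds at most $\Pr(\mathcal B|N)$ to $p_{V|N}$ and at most $\sqrt\pi\Pr(\mathcal B)$ to $p_R$. In this case we also have $r\le bd'\le b\sqrt d\le\|x\|$. Hence (19) holds with

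$$
\delta(r)=d',\qquad\kappa=1+(1+\|x\|)^2\Pr(\mathcal B\mid N),
$$

and (20) follows from (5) and $\Pr(\mathcal B)\le2/S$. Finally, $J\le c\,(d')^{-5/4}\ln P$, so (21) bounds the pre-log by $(5\beta+\alpha)/4$. ∎

## Appendix D: Divergence of $\mathsf E|F|^{-2}$

Let $F=\int_0^1e^{j\sigma B(t)}dt$ with $\sigma>0$, and let $k_1(t)=1-\cos2\pi t$ and $k_2(t)=\sin2\pi t$. Gaussian projection gives $\sigma B=B^\circ+\xi_1k_1+\xi_2k_2$, where $\xi$ is a nondegenerate Gaussian pair independent of $B^\circ$. For a continuous $\theta$ and $y\in\mathbb R^2$, define

$$
f_\theta(y)=\int_0^1e^{j(\theta+y_1k_1+y_2k_2)}dt,
$$

so that $F=f_{B^\circ}(\xi)$.

For $\theta(t)=2\pi t$ we have $f_\theta(0)=0$, with partial derivatives $-j/2$ and $-1/2$. By the implicit function theorem, $f_\theta$ has a zero for every $\theta$ uniformly close to $2\pi t$. The path $\sigma B$ is that close with positive probability, and then $f_{B^\circ}$, a translate of $f_{\sigma B}$, also has a zero. The function $f_{B^\circ}$ is Lipschitz, and $|y|^{-2}$ is not integrable near the origin of the plane. Hence $\mathsf E[|F|^{-2}\mid B^\circ]=\infty$ with positive probability, and $\mathsf E|F|^{-2}=\infty$. ∎
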